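# Exponential Unlearning along the Information Bottleneck Curve: Worst-Case Bounds on Soft Successive Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract:** A learner that stays optimal in the sense of the information bottleneck (IB) while its complexity budget grows may have to discard some of what it has learned. Charvin, Catenacci Volpi and Polani proposed a measure of this lack of successive refinement, found it to be small in two-stage experiments, and asked for global bounds. We bound its worst case over any number of stages, for finite alphabets. For every $\rho$ between 1 and the golden ratio and every sufficiently large $m$, we construct an IB problem with $m$ source symbols and a binary relevancy variable, together with a sequence of exponentially many stages, whose lack of successive refinement is at least $\rho^m$ nats. The information curve is strictly concave, the bottlenecks are unique with injective decoders, and the information held at each stage can be made arbitrarily small. Conversely, with $m$ source symbols and $k$ relevancy symbols, bottlenecks can always be chosen so that the measure is at most $2^{O(m^2(m+k)^2)}$, however many stages there are. Both bounds use the fact that the several-stage measure is a sum of two-stage unique informations.

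**Keywords:** information bottleneck; successive refinement; unique information; incremental learning; Gaussian quadrature; fewnomials

## 1. Introduction

### 1.1. Conceptualisation and Organisation Outline

Let $X$ be a source and $Y$ a relevancy variable. A *bottleneck* of parameter $\lambda$ is a solution $T$ of the IB problem [1]

$$I_Y(\lambda):=\max\{I(Y;T)\ :\ T-X-Y,\ \ I(X;T)\le\lambda\}. \tag{1}$$

Suppose that a learner passes through bottlenecks $T_1,\dots,T_n$ with parameters $\lambda_1<\dots<\lambda_n$. It loses nothing on the way if these can be coupled into a Markov chain $X-T_n-\dots-T_1$. This situation is called *successive refinement* (SR).

Charvin, Catenacci Volpi and Polani [2] quantify the failure of SR. For two stages they use the unique information (UI) that $T_1$ has about $X$ with respect to $T_2$. For $n$ stages they use the Kullback–Leibler divergence between the set of couplings and the set of Markov chains, which we denote by $\Lambda(T_1,\dots,T_n)$. They prove two-stage SR when $X$ and $Y$ are both binary. In their two-stage experiments on larger alphabets, the UI was at most 5.4% of the information processed, and showed no growth with the alphabet sizes. They ask for global bounds and for a way to handle more than two stages, and suggest that small losses could make incremental learning efficient.

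We study how far this picture extends to many stages. One might hope that the total discarded information is controlled by the final complexity $\lambda_n$, or by $H(X)$, or at least by a polynomial in $|\mathcal X|$. None of these bounds holds, even for binary $Y$.

Let $\Lambda^*(m,k)$ be the worst value of $\Lambda$ over all problems with $|\mathcal X|=m$, $|\mathcal Y|=k$ and all finite parameter sequences, when the bottlenecks are chosen as favourably as possible. With $\varphi=(1+\sqrt5)/2$, we prove

$$\varphi^{(1-o(1))m}\ \le\ \Lambda^*(m,2)\ \le\ 2^{O(m^4)}. \tag{2}$$

Thus, on a source that can be written down with $b$ bits, a learner that is optimal at every stage can be forced to discard a number of bits that is doubly exponential in $b$.

Section 2 reduces $\Lambda$ to unique informations and gives the upper bound. Section 3 presents the lower bound, which is the main result. Section 4 discusses interpretations, Section 5 describes limitations, and Section 6 concludes. The longer proofs are in the appendices.

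### 1.2. Related Work

Successive refinement originates in rate-distortion theory [3,4] and was studied for the IB in [5–7]. Lastras and Berger [8] showed that, under squared error, every source is nearly refinable in terms of excess rate. Their layers are nested and may be suboptimal. In [2], and here, every layer is optimal and one measures the failure of nesting. Unique information was defined in [9]. It satisfies a triangle inequality [10] and can be computed by the algorithm of [11]. We know of no earlier worst-case analysis of the several-stage measure of [2].

The cardinality of bottlenecks is studied in [12–14], and their trajectories and bifurcations in [15,16]. Solution paths with exponentially many pieces are known for support vector machines [17] and the Lasso [18], and the first half of our construction is in their spirit. However, counting pieces gives no lower bound on discarded information, because the pieces may involve only symbols of negligible probability. The main work here is to overcome this obstacle.

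We borrow three tools. The first is the mixture-likelihood description of optimal representations, with its uniqueness theory in dimension one [19–21]. The second is the observation that Gaussian mixtures with many matching moments are hard to distinguish [22,23], which we use as an amplification mechanism. The third is Khovanskii's theory of fewnomials [24,25].

### 1.3. Technical Preliminaries

#### 1.3.1. Notations and Conventions

Sources, relevancies and representations have finite alphabets, $p(X)$ and $p(Y)$ have full support, and logarithms are natural. A *Lagrangian bottleneck* of parameter $\beta>0$ minimises $I(X;T)-\beta I(Y;T)$. It is then a bottleneck of parameter $I(X;T)$. The *canonical form* of $T$ merges symbols with equal $q(X|t)$. The decoder is *injective* if the vectors $q(X|t)$ are linearly independent.

For real variables, $W_2(U,U')^2$ is the least value of $\mathbb E(U-U')^2$ over all couplings of their laws. The Fibonacci numbers are $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$.

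#### 1.3.2. General Facts and Notions

The function $I_Y$ is concave. For each $\lambda\in[0,H(X)]$, the maximum in (1) is attained with $I(X;T)=\lambda$ and $|\mathcal T|\le|\mathcal X|+1$ [12].

We use two kernels on $\mathcal X\times\mathbb R$:

$$K(x,r)=e^{-\gamma(x-r)^2/2},\qquad \mathcal X\subset\mathbb R,\ \gamma>0, \tag{3}$$

$$K(x,r)=\frac{e^{\beta a_xr}}{(1+e^r)^\beta},\qquad a_x\in(0,1)\text{ distinct},\ \beta>0. \tag{4}$$

Given masses $p_x>0$, not necessarily normalised, and a finite positive measure $\mu$ on $\mathbb R$, put

$$\ell_x=\int K(x,r)\,d\mu(r),\qquad J(\mu)=\sum_xp_x\log \ell_x-\mu(\mathbb R).$$

The following is essentially classical [19–21].

**Proposition 1.** *For either kernel, $J$ has a unique maximiser $\mu$. Define its weights $w_x=p_x/\ell_x$ and the function $G(r)=\sum_xw_xK(x,r)$.*

*(i) We have $G\le1$, with equality on the support of $\mu$, and $\mu(\mathbb R)=\sum_xp_x$. The support has at most $|\mathcal X|$ points, whose vectors $K(\cdot,r)$ are linearly independent.*

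*(ii) If $p$ is a probability distribution, then $q(x,r)=w_xK(x,r)\mu(\{r\})$ is the unique minimiser of $I(X;Z)-\mathbb E\log K(X,Z)$ over finitely valued real $Z$.*

*(iii) For the kernel (3), we have $w_x\le1$ and $\mathbb E[X|Z]=Z$, and $\mu$ is weakly continuous in $\gamma$.*

**Proof.** See Appendix A. □

Multiplying all masses by a constant leaves the weights unchanged. For the kernel (3), we write $Z_\gamma$ for the variable in (ii), after normalising the masses.

## 2. Soft Successive Refinement over Many Stages

### 2.1. Formal Framework and First Results

Let $q_i$ be the law of $(X,T_i)$. Let $\Delta_{q_1,\dots,q_n}$ be the set of laws of $(X,T_1,\dots,T_n)$ with these marginals, and $\Delta_{SR,n}$ the set of all laws satisfying $X-T_n-\dots-T_1$.

**Definition 1** ([9]; [2], Definition 9)**.** *The unique information and the lack of successive refinement are*

$$UI(X:T_1\setminus T_2)=\min_{q\in\Delta_{q_1,q_2}}I_q(X;T_1|T_2),$$

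$$\Lambda(T_1,\dots,T_n)=\inf_{q\in\Delta_{q_1,\dots,q_n},\ r\in\Delta_{SR,n}}D_{KL}(q\|r).$$

These quantities agree for $n=2$ ([2], Proposition 6). The general case reduces to this one.

**Proposition 2.** *For any representations $T_1,\dots,T_n$,*

$$\Lambda(T_1,\dots,T_n)=\sum_{i=1}^{n-1}UI(X:T_i\setminus T_{i+1}).$$

**Proof.** See Appendix B.1. The optimal couplings of consecutive stages can be glued together. □

In particular, $n-1$ calls to the algorithm of [11] compute $\Lambda$, which answers the question about several stages in Section 5 of [2]. By the triangle inequality ([10], Proposition 2), inserting intermediate stages never decreases $\Lambda$.

We will need one estimate of UI in each direction. Let $\eta(a)=a\log(e/a)$, an increasing bijection of $[0,1]$.

**Proposition 3.** *Let $(X,T)$ and $(X,T')$ have laws $q$ and $q'$.*

*(i) If $T$ and $T'$ have a common alphabet, then*

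$$UI(X:T\setminus T')\le\sum_{x,t}\big|\eta(q'(x,t))-\eta(q(x,t))\big|.$$

*(ii) For $f:\mathcal X\to\mathbb R$, put $U=\mathbb E[f(X)|T]$ and $U'=\mathbb E[f(X)|T']$. Then*

$$8\|f\|_\infty^2\,UI(X:T\setminus T')\ \ge\ W_2(U,U')^2-2\,\big|\mathbb EU^2-\mathbb EU'^2\big|.$$

**Proof.** See Appendix B.2. □

### 2.2. A Bound Independent of the Number of Stages

Proposition 2 gives $\Lambda\le(n-1)\lambda_n$. It leaves open whether $\Lambda$ can diverge as stages are added, or as $p(X,Y)$ degenerates on fixed alphabets. With a suitable choice of bottlenecks, it cannot.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $p(X,Y)$ with $|\mathcal X|=m$ and $|\mathcal Y|=k$, and all $0\le\lambda_1<\dots<\lambda_n\le H(X)$, there are bottlenecks with these parameters such that*

$$\Lambda(T_1,\dots,T_n)\le 2^{Cm^2(m+k)^2}.$$

**Proof.** See Appendix B.3. After a small perturbation of the problem, Khovanskii's theorem bounds the number of times that a coordinate $q(x,t)$ can cross a given level. Proposition 3(i) then applies. □

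## 3. An Exponential Lack of Successive Refinement

### 3.1. Main Result and Reduction to the Real Line

**Theorem 2.** *Let $1<\rho<\varphi$ and $\delta>0$. For every sufficiently large $m$, there is a full-support distribution $p(X,Y)$ with $|\mathcal X|=m$ and $|\mathcal Y|=2$ such that:*

*(i) The information curve is strictly concave on $[0,H(X)]$. For each parameter in this interval, the canonical bottleneck is unique up to relabelling and has an injective decoder.*

*(ii) There are $n\le\varphi^m$ parameters $0<\lambda_1<\dots<\lambda_n\le\delta$ such that every choice of bottlenecks with these parameters satisfies*

$$\Lambda(T_1,\dots,T_n)\ge\rho^m.$$

By (i), these examples have all the regularity predicted by Conjecture 1 of [2]. The loss is therefore not caused by linear pieces of the curve or by a poor choice among solutions. Since $\rho$ can be arbitrarily close to $\varphi$, the theorem also shows that $\Lambda$ can be as large as $n^{1-o(1)}$ with only $O(\log n)$ source symbols.

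We first reduce the construction to the kernel (3).

**Proposition 4.** *Let $Y$ be binary, and suppose that the numbers $a_x=p(Y=1|x)$ are distinct and lie in $(0,1)$.*

*(i) Property (i) of Theorem 2 holds.*

*(ii) Fix a source on $\mathcal X\subset\mathbb R$ and $\gamma>0$. Let $a_x=\frac12+\kappa x$, and let $T$ be the Lagrangian bottleneck for $\beta=\gamma/(4\kappa^2)$. As $\kappa\to0$, we have $I(X;T)\to I(X;Z_\gamma)$. For every $f$, the law of $\mathbb E[f(X)|T]$ converges in $W_2$ to that of $\mathbb E[f(X)|Z_\gamma]$.*

**Proof.** See Appendix C.1. □

Our source has two parts. An *oscillator* makes the weight of one very rare symbol switch exponentially often. An *amplifier*, which carries almost all the probability, turns each switch into a much larger loss of information.

### 3.2. The Oscillator

Fix a sufficiently large absolute constant $L$, and put $\alpha=e^{-L^2/2}$. The oscillator of length $d$ is the source

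$$x_j=jL\quad(0\le j\le d),\qquad p_0=1,\qquad p_j=\alpha^{1.05+2.5(j-1)}\quad(1\le j\le d). \tag{5}$$

**Proposition 5.** *For the source (5) and the kernel (3), the range $\gamma\in[1,1.1]$ contains $F_d$ closed intervals with disjoint interiors such that, for each of them, the weight of $x_d$ is at most $0.5$ at one endpoint and at least $0.9$ at the other.*

**Proof.** See Appendix C.2. As an atom of $\mu$ grows near $x_j$, it first suppresses the atom near $x_{j+1}$ and only later the one near $x_{j+2}$. In between, the latter is present. This gives the Fibonacci recursion. □

We call these intervals *switches*. They do not yet give a useful lower bound, since $F_dp_d$ tends to zero exponentially fast.

### 3.3. The Amplifier

The idea is that measures supported at scale $\zeta$, and sharing their moments of order below $M$, give almost the same Gaussian mixture. If $G$ is also extremely flat near their support, a perturbation of size about $\zeta^M$ decides which of them is optimal. Passing from one to another costs unique information of order $\zeta^2$. For large $M$, this is far greater than the perturbation.

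Fix $\varepsilon>0$ with $\varphi e^{-5\varepsilon}>\rho$, and then an even $M\ge4$ with

$$(M-2)\varepsilon\ge1.25L^2. \tag{6}$$

Put $\zeta=e^{-\varepsilon d}$. From now on, asymptotic notation refers to $d\to\infty$, and constants may depend on $L,\varepsilon,M$.

*A narrow window.* Divide $[1,1.1]$ into at most $\zeta^{-3}$ cells of length at most $\zeta^3$. Each division point is interior to at most one switch, so some cell contains at least $F_d\zeta^3-1$ switches. Let $\gamma_*$ be its right endpoint. Multiplying all positions by $\sqrt{\gamma_*}$ and dividing $\gamma$ by $\gamma_*$ preserves the weights. We thus obtain an oscillator with spacing at least $L$ and with at least $F_d\zeta^3-1$ switches in

$$\Gamma=[1-\zeta^3,1].$$

Write $w_d^\circ(\gamma)$ for the weight of its last point.

*The amplifier symbols.* Let $He_j$ be the monic Hermite polynomials for the standard normal law. Let $y_1,\dots,y_M$ be the zeros of $He_M$ and $\omega_i>0$ their Gaussian quadrature weights. This quadrature is exact up to degree $2M-1$ [26]. Let $\nu$ be uniform on $\{1,\dots,M\}$, with moments $\nu_j$. Give $y_i$ the mass

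$$p_{y_i}=\omega_i\sum_{j<M}\frac{\nu_j\zeta^j}{j!}He_j(y_i).$$

These masses tend to $\omega_i$ and sum to one. By orthogonality,

$$\sum_ip_{y_i}He_j(y_i)=\nu_j\zeta^j\qquad(0\le j<M). \tag{7}$$

*The combined source.* Multiply the oscillator's masses by $\zeta$, and translate it so that $x_d=-R$, where $R$ is the largest solution of

$$R^Me^{-R^2/2}=\Theta\,M!\,c_M\,\zeta^M,\qquad c_M=\frac{M!}{(2M)!}. \tag{8}$$

The constant $\Theta=\Theta(M)>0$ is given by Lemma A1 in Appendix C.3. The combined source consists of the $x_j$ and the $y_i$, so it has $m=d+1+M$ symbols. Put

$$f(y_i)=y_i,\qquad f(x_j)=0,\qquad U_\gamma=\mathbb E[f(X)|Z_\gamma].$$

**Proposition 6.** *For the combined source, $\sup_{\gamma\in\Gamma}I(X;Z_\gamma)\to0$. Moreover, there is $c>0$ such that, for all large $d$ and all $\gamma,\gamma'\in\Gamma$ with $w_d^\circ(\gamma)\le0.5$ and $w_d^\circ(\gamma')\ge0.9$,*

$$W_2(U_\gamma,U_{\gamma'})^2-2\,\big|\mathbb EU_\gamma^2-\mathbb EU_{\gamma'}^2\big|\ \ge\ c\,\zeta^2.$$

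**Proof.** See Appendix C.4. The limit laws of $U_\gamma/\zeta$ solve a moment problem whose objective depends on $w_d^\circ$. The two ranges of $w_d^\circ$ give different solutions with the same second moment. □

### 3.4. Proof of Theorem 2

Take $d=m-1-M$, normalise the combined source, and set $p(Y=1|x)=\frac12+\kappa x$ with $\kappa>0$ small. Proposition 4(i) gives (i).

List the endpoints of the switches in $\Gamma$ in increasing order. There are at most $2F_d\le\varphi^m$ of them, and the two endpoints of each switch are consecutive. To each endpoint $\gamma$, associate the Lagrangian bottleneck for $\beta=\gamma/(4\kappa^2)$.

The list is finite, so Propositions 4(ii), 6 and 3(ii) allow us to choose $\kappa$ such that all these bottlenecks have complexity in $(0,\delta]$, and each switch contributes a unique information of at least $c\zeta^2/(16\|f\|_\infty^2)$. The complexities are positive because the inequality in Proposition 6 cannot hold when one of the two variables is constant, their means being equal.

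The complexity of a Lagrangian bottleneck is nondecreasing in $\beta$. If two complexities coincide, the canonical bottlenecks coincide by (i), and we delete the repetition. Proposition 2 now gives, for constants $c',c''>0$ and large $m$,

$$\Lambda\ \ge\ c'(F_d\zeta^3-1)\zeta^2\ \ge\ c''(\varphi e^{-5\varepsilon})^d\ \ge\ \rho^m.$$

The lower bound in Proposition 3(ii) depends only on canonical forms. By (i), the estimate therefore holds for every choice of bottlenecks. □

## 4. Alternative Interpretations: Relearning and Rate-Distortion

**Relearning.** For any coupling of the stages, the chain rule gives

$$\sum_{i<n}I(X;T_{i+1}|T_i)=I(X;T_n)-I(X;T_1)+\sum_{i<n}I(X;T_i|T_{i+1}).$$

The left side is the information that a learner draws from the source if it retains only its current representation. By Proposition 2 and its proof, the minimum over couplings is the net gain in complexity plus $\Lambda$. A learner that retains everything draws at most $\log m$ nats in total. In Theorem 2, optimality at every stage raises this total to at least $\rho^m$ nats.

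**Rate-distortion.** As noted in [2], soft SR makes sense for any distortion measure. The variables $Z_\gamma$ are the optimal reproductions under squared error, and Propositions 2, 3(ii) and 6 apply to them directly. The lower bound $\rho^m$ therefore also holds for suitable $m$-point real sources under squared error. Near-refinability in the sense of [8] thus does not imply a small value of $\Lambda$.

## 5. Limitations and Future Work

Theorem 2 is a worst-case statement. It uses very uneven source probabilities, a weak dependence between $X$ and $Y$, and exponentially many stages, each of which loses little. The threshold on $m$ is large and we have not estimated it. The theorem does not contradict the two-stage observations of [2] on randomly drawn distributions, and the typical size of $\Lambda$ for such distributions remains open.

The bounds in (2) give $\log\log\Lambda^*(m,2)=\Theta(\log m)$, but leave the growth of $\log\Lambda^*(m,2)$ between $m$ and $m^4$. When bottlenecks are not unique, Theorem 1 concerns a suitable selection of them.

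## 6. Conclusions

The several-stage lack of successive refinement is a sum of unique informations. For suitably chosen bottlenecks, it is bounded in terms of the alphabet sizes alone. Any such bound must be at least exponential in the source cardinality, even for a binary relevancy, a strictly concave information curve and unique bottlenecks. Guarantees that IB-optimal incremental learning wastes little information over many stages therefore need further assumptions on the distribution or on the stages.

## Appendix A. Section 1 Details

**Proof of Proposition 1.** (i) Both kernels are continuous, take values in $(0,1]$, and vanish as $|r|\to\infty$. A maximising sequence has bounded mass, and any vague limit point of it is a maximiser. Adding mass at $r$ gives $G(r)\le1$. Rescaling $\mu$ gives $\int(G-1)\,d\mu=0$. Hence $G=1$ on the support, and $\mu(\mathbb R)=\int G\,d\mu=\sum_xp_x$.

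Let $m=|\mathcal X|$. For the two kernels, the equation $G'(r)=0$ reads respectively

$$\sum_xw_xe^{-\gamma x^2/2}(x-r)e^{\gamma xr}=0,\qquad \sum_xw_x\big(a_x-(1-a_x)e^r\big)e^{\beta a_xr}=0.$$

By Rolle's theorem, a nonzero function $\sum_jP_j(r)e^{c_jr}$, with polynomials $P_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros. As $G$ is not constant, it has at most $2m-1$ critical points, and so at most $m$ global maxima.

A linear dependence between the vectors $K(\cdot,r)$ at these maxima would give a nonzero exponential sum with at most $m$ terms and $m$ zeros, which is impossible. Strict concavity of the logarithm shows that all maximisers have the same $\ell$, and hence the same $G$. Linear independence then determines $\mu$.

(ii) If $(X,Z)$ has law $q$ and $Z$ has law $\pi$, then

$$I(X;Z)-\mathbb E\log K(X,Z)=\sum_{x,z}q(x,z)\log\frac{q(x,z)}{w_xK(x,z)\pi(z)}-\sum_xp_x\log\ell_x.$$

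The denominators sum to $\int G\,d\pi\le1$. So the first sum is nonnegative, and vanishes exactly when $q=wK\pi$. This holds for the stated law. Conversely, it forces $\pi$ to have the same $\ell$ and the same mass as $\mu$, so that $\pi=\mu$.

(iii) We have $w_x\le G(x)\le1$. At an atom $r$, the posterior of $x$ is $w_xK(x,r)$, and $G'(r)=0$ says that its mean is $r$. In particular, $\mu$ is supported in the convex hull of $\mathcal X$. Compactness, joint continuity of $J$ and uniqueness give continuity in $\gamma$. □

## Appendix B. Section 2 Details

### Appendix B.1. Proof of Proposition 2

The elements of $\Delta_{SR,n}$ are the laws $r(x,t_n)\prod_{i<n}r(t_i|t_{i+1})$. For fixed $q$, the divergence is minimised by taking each factor from $q$. Hence

$$\min_rD_{KL}(q\|r)=\sum_{i<n}I_q(T_i;X,T_{i+2},\dots,T_n|T_{i+1})\ge\sum_{i<n}I_q(X;T_i|T_{i+1})\ge\sum_{i<n}UI(X:T_i\setminus T_{i+1}).$$

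Let $q^{(i)}$ attain the $i$-th unique information, and put $q=q_n(x,t_n)\prod_{i<n}q^{(i)}(t_i|x,t_{i+1})$. By downward induction, $(X,T_i,T_{i+1})$ has law $q^{(i)}$. Also, $T_i$ is independent of $T_{i+2},\dots,T_n$ given $(X,T_{i+1})$. Both inequalities are then equalities. □

### Appendix B.2. Proof of Proposition 3

(i) Use a maximal coupling for each $x$, so that $\Pr(X=x,T=T'=t)=(q\wedge q')(x,t)$. For a nonnegative vector $v$ with sum $|v|$, let $\hat H(v)=\sum_xv_x\log(|v|/v_x)\ge0$. Then

$$I(X;T|T')=H(X|T')-H(X|T,T')\le\sum_t\Big[\hat H\big(q'(\cdot,t)\big)-\hat H\big((q\wedge q')(\cdot,t)\big)\Big].$$

For $|v|\le1$, we have $\partial\hat H/\partial v_x=\log(|v|/v_x)\le\eta'(v_x)$. Increasing the coordinates one at a time gives the claim.

(ii) Take an optimal coupling, and put $V=\mathbb E[f(X)|T,T']$. Pinsker's inequality gives $\mathbb E(V-U')^2\le2\|f\|_\infty^2I(X;T|T')$. Since $U$ and $U'$ are conditional expectations of $V$,

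$$\mathbb E(V-U)^2=\mathbb E(V-U')^2+\mathbb EU'^2-\mathbb EU^2.$$

Therefore

$$W_2(U,U')^2\le2\mathbb E(V-U)^2+2\mathbb E(V-U')^2=4\mathbb E(V-U')^2+2(\mathbb EU'^2-\mathbb EU^2).\qquad\square$$

### Appendix B.3. Proof of Theorem 1

We use the following form of Khovanskii's theorem ([24]; [25], Section 3).

> The solution set in $\mathbb R^N$ of finitely many polynomial equations of degree at most 3 in $z_1,\dots,z_N,e^{z_1},\dots,e^{z_N}$ has at most $2^{O(N^2)}$ connected components, with an absolute implied constant.

**Step 1: perturbation.** Assume $m\ge2$. Let $\mathcal Q$ be the set of strictly positive laws on $\mathcal X\times\{1,\dots,m+1\}$ with marginal $p(X)$. For $h>0$ and a vector $c$ of norm at most $h$, define

$$\Phi(q,\lambda)=-I_q(Y;T)+h^{-1}\big(I_q(X;T)-\lambda\big)^2-h\sum_{x,t}\log q(x,t)+\langle c,q\rangle.$$

The logarithmic term ensures that the minimum over any nonempty relatively closed subset of $\mathcal Q$ is attained. The minimum over $\mathcal Q$ is concave in $c$, and every minimiser is a supergradient. So the minimiser is unique for almost every $c$. Choose $c$ so that each $\Phi(\cdot,\lambda_i)$ has a unique minimiser $q_i^h$.

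Mix a bottleneck of complexity $\lambda_i$ with the uniform encoder, giving the latter weight $h$. This changes the informations by $O(h\log(1/h))$, so $\min\Phi(\cdot,\lambda_i)\le-I_Y(\lambda_i)+o(1)$ as $h\to0$. The two middle terms of $\Phi$ are nonnegative. Hence every limit point of $q_i^h$ is a bottleneck of parameter $\lambda_i$.

**Step 2: crossings.** Fix $(x,t)$ and a level $a\in(0,p(x))$ different from all $q_i^h(x,t)$. Call $i$ a *crossing* if $a$ lies between $q_i^h(x,t)$ and $q_{i+1}^h(x,t)$. We claim that there are at most $A=2^{O(m^2(m+k)^2)}$ crossings.

Let $V^\pm(\lambda)$ be the minimum of $\Phi(\cdot,\lambda)$ subject to $\pm(q(x,t)-a)\ge0$. These functions are continuous. By uniqueness, $V^+-V^-$ is nonzero at each $\lambda_i$, and it changes sign across each crossing. So, for all sufficiently small $\tau$, the equation $V^+-V^-=\tau$ has a solution in $(\lambda_i,\lambda_{i+1})$ for each crossing $i$.

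Let $\mathcal C_\lambda$ be the union of the critical sets of $\Phi(\cdot,\lambda)$ on $\mathcal Q$ and on $\mathcal Q\cap\{q(x,t)=a\}$. It contains the minimisers defining $V^\pm(\lambda)$. Put

$$\mathcal Z_\tau=\{(\lambda,q,q')\ :\ q,q'\in\mathcal C_\lambda,\ \ \Phi(q,\lambda)-\Phi(q',\lambda)=\tau\}.$$

To describe $\mathcal C_\lambda$, take as variables the logarithms of all entries of $q(X,T)$, $q(T)$ and $q(Y,T)$, the value of $I_q(X;T)$, and the Lagrange multipliers. The multiplier $\xi$ of the level constraint satisfies $\xi(q(x,t)-a)=0$. After each stationarity equation is multiplied by the corresponding entry of $q$, all equations have degree at most 3 in these variables and their exponentials. So does $\Phi$, and this remains true when $\lambda$ is a variable.

Thus $\mathcal C_\lambda$ and $\mathcal Z_\tau$ are continuous images of sets covered by Khovanskii's theorem, with $N=O(m(m+k))$. They have at most $A$ components.

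By Sard's theorem, $\Phi(\cdot,\lambda)$ is constant on each component of $\mathcal C_\lambda$. So each $\lambda$ occurs in $\mathcal Z_\tau$ for only finitely many $\tau$. The set of such pairs $(\lambda,\tau)$ is $\sigma$-compact, and Fubini's theorem shows that, for almost every $\tau$, the projection of $\mathcal Z_\tau$ to the $\lambda$-axis is null. Each component then projects to a single point. Choosing such a $\tau$ small proves the claim.

**Step 3: summation.** Integrating the number of crossings against $\eta'(a)\,da$ gives

$$\sum_{i<n}\big|\eta(q_{i+1}^h(x,t))-\eta(q_i^h(x,t))\big|\le A.$$

Let $h\to0$ along a sequence for which all $q_i^h$ converge. Propositions 2 and 3(i) give $\Lambda\le m(m+1)A$ for the limiting bottlenecks. □

## Appendix C. Section 3 Details

### Appendix C.1. Proof of Proposition 4

(i) For the kernel (4), $-\log K(x,r)$ is $\beta$ times the cross-entropy of $p(Y|x)$ against the prediction with log-odds $r$. Given $T$, let $Z$ be the log-odds of $q(Y=1|T)$. Then

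$$I(X;T)+\beta H(Y|T)\ \ge\ I(X;Z)-\mathbb E\log K(X,Z),$$

with equality exactly when $q(X|T)=q(X|Z)$. Conversely, for any real representation $Z$, the right side is at least $I(X;Z)+\beta H(Y|Z)$. The two minimisation problems thus have the same value. By Proposition 1, the canonical Lagrangian bottleneck is unique, has at most $|\mathcal X|$ symbols, and has an injective decoder.

As the $a_x$ are distinct, $I(Y;T)=I(Y;X)$ forces $H(X|T)=0$. Hence the concave function $I_Y$ is strictly increasing on $[0,H(X)]$. At each interior point it has a supporting line of positive finite slope, so every bottleneck there is Lagrangian. At the endpoints, the canonical bottlenecks are a constant and $X$ itself. A linear piece of the curve would contradict Lagrangian uniqueness.

(ii) The binary entropy at $\frac12+u$ is $\log2-2u^2+O(u^4)$. Up to a constant, the Lagrangian therefore equals

$$I(X;T)+\frac\gamma2\,\mathbb E\,\mathrm{Var}(X|T)+O(\kappa^2),$$

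uniformly in $T$. Regard the bottlenecks as laws on $\mathcal X\times\{1,\dots,|\mathcal X|\}$. Any limit point as $\kappa\to0$ minimises the sum of the first two terms. The argument of (i), with the kernel (3) and $Z=\mathbb E[X|T]$, shows that its canonical form is $Z_\gamma$. Both $I(X;T)$ and the law of $\mathbb E[f(X)|T]$ depend continuously on the joint law. □

### Appendix C.2. Proof of Proposition 5

All numerical inequalities below hold once $L$ is large enough, uniformly in $d$ and $\gamma\in[1,1.1]$. Write $w_j$ and $\ell_j$ for the quantities attached to $x_j$, and note that $K(x_j,r)=\alpha^{\gamma(j-r/L)^2}$.

**Localisation.** Let $r$ be an atom of $\mu$ and $x_j$ a nearest source point. All weights are at most 1, so the other points contribute at most $2\sum_{i\ge1}\alpha^{(i-1/2)^2}\le0.1$ to $G(r)=1$. Thus

$$w_j\ge0.9,\qquad K(x_j,r)\ge0.9,\qquad |r-x_j|\le\tfrac12\le L/1000.$$

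Let $u_jp_j$ be the mass of the atoms near $x_j$. Let $b_jp_j$ be the contribution to $\ell_j$ of the atoms near $x_0,\dots,x_{j-1}$. Both $u_j$ and $b_j$ are continuous in $\gamma$.

If $u_j>0$, then $0.9u_jp_j\le\ell_j\le p_j/0.9$. So $u_j\le2$ in all cases, and the atoms near later points contribute at most $2\sum_{i>j}p_i\le0.1p_j$ to $\ell_j$. It follows that

$$\max(1,b_j)\le1/w_j\le b_j+u_j+0.1.$$

Since $u_j>0$ implies $w_j\ge0.9$, we obtain

$$b_j\ge2\ \Rightarrow\ u_j=0,\ w_j\le0.5;\qquad\quad b_j\le0.5\ \Rightarrow\ u_j\ge0.4,\ w_j\ge0.9. \tag{A1}$$

**Sweeps.** A *$j$-sweep* is a closed interval on which $b_j\le2$, with $b_j=2$ at one endpoint and $b_j\le0.5$ at the other. By continuity, any interval with $b_j\ge2$ at one endpoint and $b_j\le0.5$ at the other contains a $j$-sweep.

As $b_0=0$, we have $0.4\le u_0\le2$. At $\gamma=1$ this gives $b_1\ge0.4\alpha^{1.001^2-1.05}\ge2$. At $\gamma=1.1$ it gives $b_1\le2\alpha^{1.1\cdot0.999^2-1.05}\le0.5$. So there is a 1-sweep.

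**Recursion.** Consider a $j$-sweep with $j\ge1$, and ignore indices beyond $d$. An atom $r$ near one of $x_0,\dots,x_{j-1}$ satisfies $j-r/L\ge0.999$, whence

$$K(x_{j+i},r)\le\alpha^{i^2+1.998i}K(x_j,r)\qquad(i=1,2).$$

On the sweep, these atoms therefore contribute at most $2\alpha^{i^2+1.998i-2.5i}\le0.25$ to $b_{j+i}$.

The atoms near $x_j$ contribute at least $u_j\alpha^{-1.3}$ to $b_{j+1}$, since $1.1\cdot1.001^2-2.5<-1.3$. Their contribution to $b_{j+2}$ lies between $u_j\alpha^{-0.5}$ and $u_j\alpha^{-1.1}$, since $1.1\cdot2.001^2-5<-0.5$ and $1.999^2-5>-1.1$.

By (A1) and continuity, the sweep contains the following three points.

- An endpoint where $u_j=0$. There, $b_{j+1}\le0.25$.
- An interior point where $u_j=\alpha^{1.2}$. There, $b_{j+1}\ge\alpha^{-0.1}\ge2$, so $u_{j+1}=0$ and $b_{j+2}\le0.25+\alpha^{0.1}\le0.5$.
- An endpoint where $u_j\ge0.4$. There, $b_{j+2}\ge0.4\alpha^{-0.5}\ge2$.

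So there is a $(j+1)$-sweep on one side of the interior point and a $(j+2)$-sweep on the other. By induction, a 1-sweep contains $F_d$ $d$-sweeps with disjoint interiors. By (A1), these are the required intervals. □

### Appendix C.3. The Limiting Moment Problem

Let $\mathcal P$ be the set of probability measures on $\mathbb R$ with finite $2M$-th moment and with $j$-th moment $\nu_j$ for all $j<M$. Put

$$V(\theta)=\inf_{\sigma\in\mathcal P}\int(s^{2M}-\theta s^M)\,d\sigma(s), \tag{A2}$$

and let $S(\theta)$ be the set of minimisers.

Let $\mathcal P_0$ consist of the finitely supported members of $\mathcal P$ that charge each of $1,\dots,M$. The infimum over $\mathcal P_0$ is also $V(\theta)$. Indeed, by Carathéodory's theorem any $\sigma\in\mathcal P$ shares its first $2M$ moments with a finitely supported measure, which can then be mixed with an arbitrarily small amount of $\nu$.

**Lemma A1.** *There is $\Theta>0$ such that $S(\theta)\cap S(\theta')=\emptyset$ whenever $\theta\le0.5\,\Theta$ and $\theta'\ge0.9\,\Theta$.*

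**Proof.** The function $V$ is finite and concave. The $M$-th moment is unbounded on $\mathcal P$. To see this, add mass $z^{1/2-M}$ at a large point $z$ to $\nu$. The moments of order below $M$ change by at most $z^{-1/2}$, and can be restored by a small change of the weights at $1,\dots,M$, since the Vandermonde matrix is invertible. The $M$-th moment is then at least $z^{1/2}$.

Consequently $V(\theta)/\theta\to-\infty$ as $\theta\to\infty$. So $V$ is not affine on $(0,\infty)$, and fails to be affine on some interval $[0.5\,\Theta,0.9\,\Theta]$. A common minimiser for $\theta$ and $\theta'$ would define an affine majorant of $V$ that touches it at both points. Concavity would then make $V$ affine between them. □

### Appendix C.4. Proof of Proposition 6

**Lemma A2.** *Let $d\to\infty$ along a sequence, with $\gamma=\gamma_d\in\Gamma$ and $w_d^\circ(\gamma)\to\bar w$. Along a subsequence, the law of $U_\gamma/\zeta$ converges in $W_2$ to a member of $S(\Theta\bar w)$, and $I(X;Z_\gamma)\to0$.*

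The lemma implies the proposition. Weights lie in $[0,1]$, so every sequence has a subsequence to which the lemma applies. This gives the first assertion. Given any sequence of pairs $\gamma,\gamma'$ as in the proposition, pass to a subsequence with limit laws $\sigma,\sigma'$. These differ by Lemma A1, and both have second moment $\nu_2$. The left side of the claimed inequality, divided by $\zeta^2$, thus tends to $W_2(\sigma,\sigma')^2>0$. Since this holds for every such sequence, a uniform $c>0$ exists.

**Proof of Lemma A2.** We work with the unnormalised combined source, of total mass $1+O(\zeta)$, and with its maximiser $\mu$. Now $p_j$ and $w_j$ denote the mass and weight of $x_j$ in this source. The letters $c,C$ denote positive constants that may change from line to line. By (8), $R^2\sim2M\varepsilon d$. Hence

$$e^{O(R)}=\zeta^{o(1)},\qquad (1-\gamma)R^2\to0.$$

**Step 1: the two parts are separated.** All weights are at most 1, and the $x_j$ are spaced by at least $L$. So $G<1$ beyond a constant distance from the source points. There is thus a constant $B$ such that $\mu=\mu_A+\mu_O$, with $\mu_A$ supported in $[-B,B]$ and $\mu_O$ in $(-\infty,-R+B]$.

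Split $G=G_A+G_O$ into the contributions of the $y_i$ and of the $x_j$. By (8),

$$\sum_j(1+|x_j|)K(x_j,r)\le\zeta^{M-o(1)}\quad(|r|\le B),\qquad \sum_iK(y_i,r)\le\zeta^{M-o(1)}\quad(r\le-R+B). \tag{A3}$$

In particular, $G_O\ge\frac12$ on the support of $\mu_O$. Since $\int G_O\,d\mu=\sum_jp_j\le2\zeta$, we obtain

$$\mu_O(\mathbb R)\le4\zeta. \tag{A4}$$

**Step 2: the amplifier does not disturb the oscillator.** Let $\mu^\circ$, $G^\circ$ and $w_j^\circ$ belong to the oscillator alone, with its present positions and masses. Proposition 1(i) gives

$$\int(G-1)\,d(\mu^\circ-\mu_O)\le0,\qquad\int(G^\circ-1)\,d(\mu_O-\mu^\circ)\le0.$$

Their sum is $\int(G-G^\circ)\,d(\mu^\circ-\mu_O)\le0$. By (A3), replacing $G$ with $G_O$ and then $\mu_O$ with $\mu$ changes this integral by at most $\zeta^{M-o(1)}$. Therefore

$$\zeta^{M-o(1)}\ge\int(G_O-G^\circ)\,d(\mu^\circ-\mu)=\sum_j\frac{p_j(w_j-w_j^\circ)^2}{w_jw_j^\circ}\ge p_d(w_d-w_d^\circ)^2.$$

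By (6), $p_d\ge\zeta\alpha^{2.5d}\ge\zeta^{M-1}$. Hence $w_d\to\bar w$.

**Step 3: the quadrature gives a flat background.** Define

$$\psi_i(r)=\sqrt\gamma\,e^{y_i^2/2}K(y_i,r),\qquad Q=1-\sum_i\omega_i\psi_i,\qquad g_j=\sum_i\omega_iHe_j(y_i)\psi_i\quad(j<M).$$

Let a superscript 0 denote these functions at $\gamma=1$. Then

$$\psi_i^0(r)=e^{y_ir-r^2/2}=\sum_{l\ge0}He_l(y_i)\frac{r^l}{l!}.$$

The quadrature is exact below degree $2M$, and it underestimates the $2M$-th normal moment by $M!$. Using also the boundedness of the $\psi_i^0$, we obtain, for all real $r$,

$$|g_j^0(r)-r^j|\le C|r|^M,\qquad |Q^0(r)-c_Mr^{2M}|\le C|r|^{2M+1}.$$

Moreover, $Q^0(r)>0$ for $r\ne0$. Indeed, interpolate $y\mapsto e^{ry}$ and its derivative at the nodes by a polynomial of degree below $2M$. The remainder at $y$ is $r^{2M}e^{r\xi}He_M(y)^2/(2M)!$ for some $\xi$, which is positive away from the nodes. Integrating against the normal law gives $e^{r^2/2}>\sum_i\omega_ie^{ry_i}$.

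For general $\gamma\in\Gamma$, put $\tau=1/\gamma-1\in[0,2\zeta^3]$, and let $\mathsf N$ be standard normal. Gaussian convolution gives $\psi_i(r)=\mathbb E\psi_i^0(r+\sqrt\tau\,\mathsf N)$, and likewise for $Q$ and $g_j$. As $\sqrt\tau/\zeta\to0$,

$$\zeta^{-j}g_j(\zeta s)=s^j+o(1)(1+|s|^M)\quad\text{uniformly in }s\in\mathbb R, \tag{A5}$$

$$\zeta^{-2M}Q(\zeta s)\to c_Ms^{2M}\quad\text{locally uniformly},\qquad Q(r)\ge cr^{2M}\quad(|r|\le B). \tag{A6}$$

For the last inequality, note that $Q^0(r)\ge cr^{2M}$ on $[-B-1,B+1]$, and that $|r|\le|r+\sqrt\tau\,\mathsf N|\le B+1$ with probability at least $\frac14$.

**Step 4: the oscillator adds a term of order $M$.** Differentiate $G_O$ term by term. On $[-B,B]$, the terms with $j<d$ are negligible compared with the corresponding derivative of $K(x_d,\cdot)$, since the spacing is at least $L$ and $R\to\infty$. By (8),

$$|G_O^{(l)}(r)|\le C\zeta^MR^{l-M}e^{R|r|}\qquad(|r|\le B,\ 0\le l\le M).$$

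As $M$ is even and $w_d\to\bar w$, we also have, for $r=O(\zeta)$,

$$G_O^{(M)}(r)=(\bar w+o(1))\,\Theta\,M!\,c_M\,\zeta^M.$$

The matrix $(g_j^{(l)}(0))_{j,l<M}$ tends to $\mathrm{diag}(j!)$. So some linear combination $\Pi$ of the $g_j$ has the same derivatives at 0 as $G_O$, of orders $0,\dots,M-1$. Its coefficients are $O(\zeta^M/R)$. In particular, $\Pi$ is a combination of the $\psi_i$ with coefficients $o(\zeta^M)$. Taylor's theorem gives

$$\zeta^{-2M}(G_O-\Pi)(\zeta s)\to c_M\Theta\bar w\,s^M\quad\text{locally uniformly},$$

$$|(G_O-\Pi)(r)|\le C\zeta^M|r|^Me^{R|r|}\qquad(|r|\le B).$$

For $|r|\le1/R$, the last bound is $O(\zeta^M|r|^M)$. For $1/R\le|r|\le B$, it is at most $C\zeta^MR^Me^{RB}r^{2M}=o(1)r^{2M}$. By (A6), the function $P=Q-(G_O-\Pi)$ therefore satisfies

$$P(r)\ge cr^{2M}-C\zeta^{2M}\qquad(|r|\le B), \tag{A7}$$

$$\zeta^{-2M}P(\zeta s)\to c_M(s^{2M}-\Theta\bar w\,s^M)\quad\text{locally uniformly}. \tag{A8}$$

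**Step 5: comparison.** Fix $\sigma'\in\mathcal P_0$. By (A5) and the invertibility of the Vandermonde matrix, we can change its weights at $1,\dots,M$ by $o(1)$ so that its image $\pi$ under $s\mapsto\zeta s$ satisfies $\int g_j\,d\pi=\nu_j\zeta^j$ for all $j<M$. This measure is positive for large $d$. The matrix $(He_j(y_i))$ is invertible, so (7) gives

$$\omega_i\int\psi_i\,d\pi=p_{y_i}.$$

Define $v_i$ by $w_{y_i}K(y_i,\cdot)=\omega_i(1+v_i)\psi_i$, and put $h_i=\int\psi_i\,d\mu$. The $h_i$ are bounded above and away from zero, because $p_{y_i}\le\ell_{y_i}\le\mu(\mathbb R)$. The definition of the weights gives $\omega_i(1+v_i)h_i=p_{y_i}$. Using (A3) and (A4), we get

$$\int\psi_i\,d(\pi-\mu_A)=v_ih_i+\int\psi_i\,d\mu_O=v_ih_i+o(\zeta^M). \tag{A9}$$

On the other hand,

$$G-1=\sum_i\omega_iv_i\psi_i+\Pi-P.$$

Proposition 1(i) gives $\int(G-1)\,d(\pi-\mu_A)\le0$, that is,

$$\sum_i\big(\omega_iv_i+o(\zeta^M)\big)\big(v_ih_i+o(\zeta^M)\big)+\int P\,d\mu_A\le\int P\,d\pi.$$

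Absorbing the cross terms, we arrive at

$$c\sum_iv_i^2+\int P\,d\mu_A\ \le\ \int P\,d\pi+o(\zeta^{2M}). \tag{A10}$$

**Step 6: passage to the limit.** By (A8), the right side of (A10) is $O(\zeta^{2M})$. With (A7), this yields

$$v_i=O(\zeta^M),\qquad\int r^{2M}\,d\mu_A=O(\zeta^{2M}).$$

Let $\sigma_d$ be the image of $\mu_A$ under $r\mapsto r/\zeta$. Its mass tends to one and its $2M$-th moment is bounded. Along a subsequence, it converges weakly, together with its moments of order below $2M$, to a probability measure $\sigma$ with finite $2M$-th moment.

By (A9), $\int g_j\,d\mu_A=\nu_j\zeta^j+O(\zeta^M)$ for $j<M$. So (A5) gives $\sigma\in\mathcal P$.

Now divide (A10) by $\zeta^{2M}$. The rescaled integrands are bounded below by (A7) and converge locally uniformly by (A8). Lower semicontinuity gives

$$\int(s^{2M}-\Theta\bar w\,s^M)\,d\sigma\le\int(s^{2M}-\Theta\bar w\,s^M)\,d\sigma'.$$

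The measures $\sigma_d$ do not depend on $\sigma'$, so this holds for every $\sigma'\in\mathcal P_0$. Hence $\sigma\in S(\Theta\bar w)$.

Finally, $\mathbb E[X|Z_\gamma]=Z_\gamma$ and (A3) show that $U_\gamma=Z_\gamma+o(\zeta)$ uniformly on the support of $\mu_A$, and that $U_\gamma=o(\zeta)$ uniformly on that of $\mu_O$. By (A4), the law of $U_\gamma/\zeta$ converges to $\sigma$ weakly and in second moment, and hence in $W_2$.

Also, $Z_\gamma\to0$ in probability, so the posteriors $q(y_i|Z_\gamma)=\omega_i(1+v_i)\psi_i(Z_\gamma)$ tend to $\omega_i$ in probability. This gives $\liminf H(X|Z_\gamma)\ge H(\omega)$. The oscillator has mass $O(\zeta)$ on $d+1$ symbols, so $H(X)\to H(\omega)$. Therefore $I(X;Z_\gamma)\to0$. □
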